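# The Price of Mapping Backwards: Lower Bounds for Fast Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast mean shift algorithm of Freedman and Kisilev replaces a kernel density estimate (KDE) on $n$ points by one on $m$ random samples, and gives each data point the label of its nearest sample. We show that, for the Gaussian kernel, either shortcut alone can reduce the accuracy to that of a coin toss. For each $\eta>0$ and all large $n$, we construct a smooth density on $\mathbb R^3$, depending on $n$, with two shallow but nondegenerate modes. Draw $n$ points from it and use any sufficiently small fixed bandwidth. With high probability, all but a fraction $2\eta$ of the points converge in $O(\log^2 n)$ iterations, yet every nearest neighbor rule with at most $c_\eta n/\log n$ prototypes mislabels a fraction $1/2-\eta$ of them. Any classifier built from half of the data does equally badly, on average, on the other half. We also prove an upper bound, in fixed dimension, for data that are well spread at fine scales and whose diameter in bandwidths is polynomial in $\xi$. For such data, $\exp(O(\xi^{3/4}\log^2\xi))$ prototypes approximate $\xi$ iterations on most points, while $\exp(\Omega(\xi^{1/2}))$ can be necessary in $\mathbb R^3$.

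**Key words.** kernel density estimate, mean shift, nearest neighbor, sampling, lower bound

**AMS subject classifications.** 62H30, 62G07, 37D20, 68Q17

## 1. Introduction

A standard way to cluster a large data set is to cluster a small summary and then extend the labels. Mean shift seems well suited to this approach. Its clusters are the basins of attraction of the modes of a KDE, and a KDE is a smooth function that is easy to summarize.

Freedman and Kisilev [10] turned this idea into a simple algorithm. They *pare* the KDE by drawing $m$ samples from it, run mean shift on the samples, and *map backwards* by giving each data point the label of the closest sample. They prove that the two KDEs are close in $L_2$, and report speed-ups of about three orders of magnitude on images. They describe the last step as a heuristic, which saves a factor of $\xi$, the number of iterations, over running the pared mean shift from every point. We ask how far their guarantee can be extended from the density to the labels.

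**1.1. Contributions.** All of our results concern the Gaussian kernel. The first contribution is a family of densities on $\mathbb R^3$, depending on the sample size $n$, on which both shortcuts fail for every sufficiently small fixed bandwidth.

- To do appreciably better than guessing, mapping backwards needs $\Omega(n/\log n)$ prototypes, even if their positions and labels are chosen with full knowledge of the data (Theorem 2.1). Since $n$ prototypes suffice, this is tight up to the logarithm.
- No classifier built from half of the data does appreciably better than guessing on the rest, whatever replaces the last step (Theorem 2.2).

The data are independent samples, and almost all of them converge in $O(\log^2n)$ iterations. If both shortcuts are dropped, a polylogarithmic number of weighted centers recovers almost all of the labels (Proposition 2.3).

The second contribution bounds the price of saving the factor $\xi$. Consider well-spread data in $\mathbb R^3$ whose diameter in bandwidths is polynomial in $\xi$. For a fixed small error, the worst-case number of prototypes lies between $\exp(\Omega(\xi^{1/2}))$ and $\exp(O(\xi^{3/4}\log^2\xi))$ (Theorems 2.1 and 2.4). We do not close the gap between the two exponents.

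**1.2. Relation to prior work.** Arias-Castro, Mason, and Pelletier [2] and Arias-Castro and Qiao [3] prove consistency of mean shift and related algorithms for a fixed density. Azizyan et al. [4] and Chen, Genovese, and Wasserman [8] bound the clustering error, with constants that depend on the density or under assumptions about the cluster boundaries. The guarantees for the grid method of Jang and Jiang [11], like those of [10], concern the density estimate. None of these results is uniform over a class containing our densities.

Carreira-Perpiñán observed numerically that mean shift basins can be complicated [6], and his review cautions against labeling points by the nearest member of a subset [7]. Motter et al. [16] study transient chaos in systems that eventually come to rest. We know of no earlier lower bound that holds for all choices of prototypes, on independent samples, with so few iterations.

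Our tools are borrowed. The source of mixing is Plykin's attractor [17]. That gradient fields generate general motions is a theme of geometric control theory [1, 13], and we prove the elementary version that we need. Compression by moment matching is standard; see [14]. The upper bound combines Shilnikov's boundary value problem [18] with polynomial approximation in the manner of Yomdin [19] and a cell count in the manner of Vitushkin [20].

**1.3. Paper outline.** Section 2 reviews the algorithm and states the results. Sections 3 and 4 prove the lower bounds, and section 5 proves the upper bound. Section 6 concludes.

## 2. The limits of fast mean shift

**2.1. A brief review.** Given data $x_1,\dots,x_n\in\mathbb R^d$, let $K_h$ be the density of $N(0,h^2I)$. The KDE and its mean shift map are
$$f(x)=\frac1n\sum_{i=1}^nK_h(x-x_i),\qquad M(x)=\frac{\sum_i x_iK_h(x-x_i)}{\sum_iK_h(x-x_i)}=x+h^2\nabla\log f(x).$$
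Two points lie in the same cluster if their orbits under $M$ have the same limit. The matrix $h^2DM(x)$ is the covariance of the data under weights proportional to $K_h(x-x_i)$. Hence $DM$ is symmetric and positive semidefinite, and $M$ is $R^2$-Lipschitz if the data lie in a ball of radius $Rh$.

**2.2. The problem.** We allow a generous version of mapping backwards. An *$m$-prototype rule* is given by $m$ affine functions, and its $j$th *region* is the set where $j$ is the first index attaining their maximum. Regions are convex. The nearest neighbor rule with prototypes $\hat x_j$ uses the functions $\langle\hat x_j,x\rangle-|\hat x_j|^2/2$. The regions may be labeled in any way.

We measure accuracy by the fraction of mislabeled points and, as in [10], by the Rand index. The latter is the fraction of pairs of points on which two clusterings agree.

**2.3. Lower bounds.**

**Theorem 2.1.** *Let $0<\eta<1/2$. There are constants $h_0,c,C>0$ and smooth positive densities $\rho_1,\rho_2,\dots$ on $\mathbb R^3$ with the following properties. Each $\rho_L$ has exactly three critical points, all nondegenerate: two modes and a saddle.*

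*Fix $0<h\le h_0$ and put $\xi=\lceil CL^2/h^2\rceil$. Draw $n$ independent points from $\rho_L$, where $2^{L/2}\le n\le2^{L^2}$. With probability tending to $1$ as $L\to\infty$, the following hold.*

*(a) The KDE has modes $\mu_+$ and $\mu_-$, within $1/10$ of those of $\rho_L$ and more than $2$ apart. For each sign, at least $(1/2-\eta)n$ data points converge to $\mu_\pm$ and are within $2^{-L}$ of it after $\xi$ iterations.*

*(b) Take any $m$-prototype rule with $m\le\min\{2^{L/2},\,cn/\log n\}$. However its regions are labeled by signs, at least $(1/2-\eta)n$ data points converge to the mode opposite to their label. However its regions are grouped into clusters, its Rand index against mean shift is at most $1/2+\eta$.*

*Proof.* See section 3. ∎

**Theorem 2.2.** *In the same setting, let $2^{L/2}\le n\le2^L$ with $L$ large. Consider a randomized algorithm that knows $\rho_L$ and $h$, adaptively reads at most $n/2$ data points, and outputs a classifier $\lambda:\mathbb R^3\to\{+,-\}$. With probability at least $1/2-\eta$, a uniformly chosen unread data point $x$ converges to $\mu_{-\lambda(x)}$.*

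*Proof.* See section 4. ∎

The choice $L=\lfloor2\log_2n\rfloor$ gives the lower bounds in terms of $n$ announced in the introduction. Theorem 2.2 applies to the sampling step of [10] whether or not it is followed by mapping backwards. Both lower bounds pass to $d>3$ on appending zero coordinates to the data.

One may ask whether the two modes are artifacts of sampling. They are modes of $\rho_L$ itself. They are, however, shallow: $\log\rho_L$ exceeds its value at the saddle by an amount of order $1/L$.

**2.4. Upper bounds.** The KDEs of Theorem 2.1 are not hard to compress, as the following consequence of moment matching shows.

**Proposition 2.3.** *Let the data lie in a ball of radius $Rh$ in $\mathbb R^d$, with $R\ge2$, and let $0<\eta<1$. Some KDE of bandwidth $h$, with nonnegative weights on $O_d\big((R^2+\xi\log R+\log(1/\eta))^d\big)$ of the data points, has a mean shift map $\hat M$ with $|\hat M^\xi-M^\xi|\le\eta h$ on the ball.*

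*Proof.* See Lemma 3.9. ∎

For mapping backwards, the Lipschitz constant of $M^\xi$ gives a number of prototypes exponential in $\xi$. This can be improved.

**Theorem 2.4.** *Let $R,q,\xi$ be positive integers, let $0<\eta\le1/3$, and put $G=\log(\xi R/\eta)$. Let the data lie in a cube of side $Rh$ in $\mathbb R^d$, divided into cells of side $h/q$. Suppose that no cell contains more than $Anq^{-d}$ data points. Then all but a fraction*
$$\eta+\frac Aq\exp\big(C_d\,\xi^{3/4}G^2\big)$$
*of the data points $x_i$ satisfy $|M^\xi(x_i)-M^\xi(\hat x)|\le\eta h$, where $\hat x$ is the nearest cell center.*

*Proof.* See section 5. ∎

Thus, for fixed $d,A,\eta$ and $R\le\xi^{O(1)}$, a grid of $\exp(O(\xi^{3/4}\log^2\xi))$ prototypes suffices, provided the data are spread at its scale. The data of Theorem 2.1 with $n=2^{L^2}$ meet these conditions with high probability, by Lemma 3.4 and Chernoff's bound. They need more than $2^{L/2}=\exp(\Omega(\xi^{1/2}))$ prototypes.

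## 3. Proof of Theorem 2.1

It suffices to treat small $\eta$ and to prove both lower bounds with $\eta$ replaced by an absolute multiple of itself. Write points of $\mathbb R^3$ as $x=(s,u)$ with $u=(y,z)$, and let $e=(1,0)\in\mathbb R^2$.

The density will rise slowly with $s$. Most of its mass lies on a long *ramp*, which feeds a tube. The tube consists of $L$ copies of a *mixer*, followed by a *sorter*, and ends near the two modes.

We choose the mixer first, then the sorter, and then parameters $\alpha,\varepsilon,h_0$, each small in terms of all earlier choices. Finally we fix $h\le h_0$ and let $L\to\infty$. Implied constants depend neither on $L$ nor on the parameters displayed inside $O(\cdot)$.

**Lemma 3.1.** *There are an orientation-preserving diffeomorphism $P$ of $\mathbb R^2$ and a compact set $\mathcal C\subset\mathbb R^2\times S^1$, with $(0,e)$ in its interior, such that for all $(u,v)\in\mathcal C$,*
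$$\Big(P(u),\frac{DP(u)v}{|DP(u)v|}\Big)\in\operatorname{int}\mathcal C,\qquad |DP(u)v|^2>10\big(\|DP(u)\|+2\big).\tag{3.1}$$

*Proof.* We use Plykin's example [17], [12, section 17.2]. It is a smooth diffeomorphism $P_0$ of the plane with a compact set $\mathcal N$ such that $P_0(\mathcal N)\subset\operatorname{int}\mathcal N$. Over the nonempty set $\Lambda=\bigcap_{k\ge0}P_0^k(\mathcal N)$ there is a continuous invariant splitting into an exponentially contracted line and an exponentially expanded line.

Extend the splitting continuously to a neighborhood of $\Lambda$. Consider the cones of vectors whose contracted component is at most as long as their expanded one. On $\Lambda$, a high iterate maps these cones strictly into themselves. For unit vectors $v$ in them, $|DP_0^kv|\to\infty$ and $\|DP_0^k\|=O(|DP_0^kv|)$, uniformly.

Let $P=P_0^k$ with $k$ large and even. Strict cone invariance and the inequality in (3.1) hold on $\Lambda$, and hence on $P_0^j(\mathcal N)$ for large $j$. Let $\mathcal C$ consist of the unit cone vectors over this set. A rigid motion gives the normalization. ∎

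**Lemma 3.2.** *Let $P$ be an orientation-preserving diffeomorphism of $\mathbb R^2$, and let $\mathbb D$ be a closed disc. There are $\ell$ and $W\in C_c^\infty((1,\ell-1)\times\mathbb R^2)$, with $|\partial_sW|\le1/4$, such that the map from $\{s=0\}$ to $\{s=\ell\}$ along the gradient lines of $s+W$ is as close to $P$ in $C^1(\mathbb D)$ as desired.*

*Proof.* Call a map *realizable* if on every disc it is a $C^1$ limit of time-one maps of equations $\dot u=\nabla_uw(t,u)$ with $w\in C_c^\infty((0,1)\times\mathbb R^2)$. This class is closed under composition and local $C^1$ limits.

Quadratic potentials, cut off far away, realize the symmetric positive definite matrices. Every matrix of positive determinant is a product of these [5]. The maps $(y,z)\mapsto(y,z+g(z))$ with $\sup|g'|<1$ are also realizable, because a vertical field depending only on $t$ and $z$ is a gradient. By linear conjugation, so is
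$$u\mapsto u+v\,g(\langle a,u\rangle)\qquad\text{if }\langle a,v\rangle\ne0\text{ and }|\langle a,v\rangle|\sup|g'|<1.\tag{3.2}$$

The map $P$ is smoothly isotopic to the identity. By Fourier series, the velocity field of the isotopy can be approximated in $C^2$ on any compact set, uniformly in time, by a finite sum $\sum_jc_j(t)v_jg_j(\langle a_j,u\rangle)$. Here $a_j\neq0$ and $g_j$ is a sine, a cosine, or a constant. Splitting $v_j$ into two vectors if necessary, we may assume $\langle a_j,v_j\rangle\ne0$. Euler's method, applied to one summand at a time, converges in $C^1$, and its steps have the form (3.2). So $P$ is realizable.

Finally, given $w$, put $W(s,u)=\sigma w(\sigma(s-1),u)$ and $\ell=2+1/\sigma$. In the variable $t=\sigma(s-1)$, gradient lines satisfy $du/dt=\nabla_uw/(1+\sigma^2\partial_tw)$. Let $\sigma\to0$. ∎

Apply Lemma 3.2 to the map of Lemma 3.1, on a disc $\mathbb D$ containing the base points of $\mathcal C$. This gives the mixer $W_1$, of length $\ell$. From now on $P$ denotes the map that $W_1$ induces. It still satisfies (3.1), which is an open condition.

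Let $T(u)$ be the time that the gradient flow of $s+W_1$ takes from $(0,u)$ to $\{s=\ell\}$. From the slab $|s|<1$ to the slab $|s-\ell|<1$, the time-$t$ flow is
$$(s,u)\mapsto\big(\ell+s+t-T(u),\,P(u)\big).\tag{3.3}$$
Let $\Theta\ge1$ bound the first two derivatives of $T$ and $P$ on $\mathbb D$.

**Lemma 3.3.** *There are $0<r_0\le1/(4\Theta)$ and an orientation-preserving diffeomorphism $S=(S_y,S_z)$ of $\mathbb R^2$ with the following property. If $u:I\to\mathbb D$ is a curve of length $r_0$ with $u'\neq0$ and $|u''|\le\Theta|u'|^2$, then, for each sign, $\pm S_y(u(\theta))\ge2$ on a fraction at least $1/2-\eta$ of $I$.*

*Proof.* Rescale $I$ to $[0,1]$. Both $\log|u'|$ and the direction of $u'$ vary by at most $\Theta r_0$. As $r_0\to0$, the curve $u/r_0$ therefore becomes uniformly $C^1$-close to a segment of unit speed.

Let $\varphi(y,z)=z+\cos y$. Along such a segment its derivative is $\sin\beta-\cos\beta\,\sin(y_0+\theta\cos\beta)$. This is a compact family of analytic functions, none identically zero. For each member, all but an arbitrarily small part of $[0,1]$ splits into finitely many closed intervals on which the function is nonzero and constant up to a factor arbitrarily near $1$. This persists under small uniform perturbations. On each such interval, $\omega\varphi$ is nearly equidistributed modulo $2\pi$ for all large $\omega$.

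By compactness, one choice of $r_0$ and $\omega$ ensures that, for all our curves and each sign, $\pm\sin(\omega\varphi(u/r_0))\ge\eta/2$ on a fraction at least $1/2-\eta$ of $I$. Take
$$S(u)=\big(y+A_0\sin(\omega\varphi(u/r_0)),\ r_0\varphi(u/r_0)\big)$$
with $A_0$ large. This is a composition of two shears. ∎

Lemma 3.2 gives a sorter $W_2$, of length $\ell_2$, whose map is within $1/2$ of $S$ on $\mathbb D$. Put $s_1=L\ell+\ell_2$, $s_*=s_1+5$, and
$$W(s,u)=\sum_{j=0}^{L-1}W_1(s-j\ell,u)+W_2(s-L\ell,u).$$
Let $\mathbb D_1$ be a disc about $0$ containing, with margin $1$, both $\mathbb D$ and the $u$-supports of $W_1$ and $W_2$. Choose smooth functions as follows, with transitions whose shapes do not depend on $L$.

- $\chi_0(u)$ is a radial, compactly supported cutoff equal to $1$ on $\mathbb D_1$.
- $\chi_1(s)$ is a cutoff equal to $1$ on $[-3,s_1+1]$ and supported in $(-4,s_1+2)$.
- $\psi(s)$ rises from $0$ to $1$ on $[s_1+2,s_1+3]$ and is constant on either side.
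- $a(0)=0$, and $a'(s)$ is $\min\{1,s_*-s\}$, smoothed monotonically within $1/2$ of its corner.

Define
$$U=a(s)+W-\frac\alpha2(1-\chi_1\chi_0)|u|^2-2\alpha\psi(s)e^{-y^2/2},\qquad\delta=\frac{\eta}{s_*},\qquad\rho=\rho_L\propto e^{\delta U}.$$
Each derivative of $U$ of order at least two is bounded uniformly in $L$.

For $s\le s_1+3$ we have $\partial_sU\ge2/3$. For $s\ge s_1+3$,
$$U=a(s)-\alpha\big(y^2/2+2e^{-y^2/2}\big)-\alpha z^2/2.\tag{3.4}$$
So the critical points are the saddle $(s_*,0,0)$ and the modes $\bar\mu_\pm=(s_*,\pm\sqrt{2\log2},0)$, all nondegenerate. On the balls $B_\pm$ of radius $1/10$ about the modes, $\nabla^2U\preceq-\alpha I$.

Put $L'=\delta^{-1}\log(1/\eta)=O(L)$ and
$$\Omega_0=[-L',-L]\times\{|u|\le L^{2/3}\},\qquad\Omega=[-2L',2s_*]\times\{|u|\le2L^{2/3}\}.$$
Since $U=a(s)-\alpha|u|^2/2+O(1)$, the density $\rho$ is within a factor $1+o(1)$ of a product density. Its $u$-factor is Gaussian with variance $O(L)$, and $\int e^{\delta a}\sim e^\eta/\delta$. For large $L$ it follows that $\rho\le1/2$, that $\rho\ge2^{-o(L)}$ on $\Omega$, and that
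$$\rho(\Omega_0)=e^{-\eta}(e^{-\delta L}-\eta)+o(1)\ge1-4\eta.$$

Write
$$M=\mathrm{id}+\tau V,\qquad\tau=h^2\delta,\qquad V=\delta^{-1}\nabla\log f.$$
We say that $k$ iterations take *time* $k\tau$. A data set is *regular* if it lies in $\{|x|\le L^4\}$ and $\|V-\nabla U\|_{C^2(\Omega)}\le\varepsilon$.

**Lemma 3.4.** *With probability tending to $1$, the data are regular, even with $\varepsilon/2$ in place of $\varepsilon$, and $f\ge2^{-o(L)}$ on $\Omega$.*

*Proof.* The radius bound fails with probability at most $ne^{-\Omega(L^3)}$. Let $Z$ be standard normal, and put $\Delta(x)=U(x+hZ)-U(x)$. The mean of $f$ is
$$\bar f=K_h*\rho=\rho\,Ee^{\delta\Delta}.$$
On $\Omega$ we have $|\delta\Delta|\le|Z|+|Z|^2/8$, and the derivatives of $\Delta$ of orders one to three are $O(h|Z|)$. The corresponding derivatives of $\log Ee^{\delta\Delta}$ are therefore $O(\delta h)$. Hence $\delta^{-1}\nabla\log\bar f=\nabla U+O(h)$ in $C^2(\Omega)$, and $\bar f\ge2^{-o(L)}$ on $\Omega$.

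Hoeffding's inequality on a grid of mesh $1/n$ gives $\|f-\bar f\|_{C^3(\Omega)}\le n^{-2/5}$ with probability tending to $1$. Since $n\ge2^{L/2}$, this changes $V$ by at most $n^{-1/3}$ in $C^2(\Omega)$. ∎

For regular data, mean shift is a perturbed Euler scheme for $\dot x=\nabla U$. We use the usual consequences of the discrete Gronwall inequality. Over a bounded time and for bounded $u$, the map $M^k$ is within $O(\varepsilon+\tau)$ of the flow in $C^2$. Suppose also that $V$ depends on a parameter $\theta$, with
$$|\partial_\theta V|\le\varepsilon_1\le1,\qquad\|\partial_\theta DV\|+|\partial^2_\theta V|\le2^L.\tag{3.5}$$
Then $\partial_\theta M^k=O(\varepsilon_1)$, and the second derivatives of $M^k$ that involve $\theta$ are $O(2^L)$.

**Lemma 3.5.** *For regular data, $M$ contracts $B_\pm$ into itself with factor $1-\alpha\tau/2$. Its fixed point $\mu_\pm$ is a mode of $f$ within $1/20$ of $\bar\mu_\pm$. An orbit starting with $|s-s_1|\le1$, $u\in\mathbb D_1$, and $\pm y\ge1$ enters $B_\pm$ in bounded time.*

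*Proof.* Take $\varepsilon\le\alpha/40$. The first two claims follow from $DV\preceq-\alpha I/2$ on $B_\pm$ and $|V(\bar\mu_\pm)|\le\varepsilon$. For $s\ge s_1-1$ the function $U$ is even in $y$, so its flow preserves the sign of $y$. By (3.4) and compactness, the flow brings all the stated points within $1/20$ of $\bar\mu_\pm$ in bounded time. The Euler estimate gives the last claim. ∎

**Lemma 3.6.** *There is $\varepsilon_1>0$, depending only on the mixer, with the following property. Let regular data depend smoothly on $\theta$ in a compact interval $J$ of length at least $4^{-L}$, with (3.5) holding on $[-1,s_1+1]\times\mathbb D_1$. Let $x(\theta)$ satisfy*
$$|x|\le\varepsilon_1,\qquad|x'-(0,e)|\le\varepsilon_1,\qquad|x''|\le2^L.\tag{3.6}$$
*Then, for each sign, the orbit of $x(\theta)$ enters $B_\pm$ in time $O(L)$ for a fraction at least $1/2-2\eta$ of $J$.*

*Proof.* Fix $\theta$. Consider any iterate whose first coordinate is within $1/2$ of $j\ell$, where $0\le j\le L$; for $j=0$ take $x(\theta)$ itself. Denote it by $x=(s,u)$, and differentiate in $\theta$ with the number of steps held fixed. We claim that
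$$(u,u'/|u'|)\in\mathcal C,\qquad|u'|\ge8^j/2,\qquad|s'|\le\Theta|u'|.\tag{3.7}$$
For $j=0$ this follows from (3.6).

The passage from $j$ to $j+1$ is a small perturbation of a translate of (3.3). The new tangent vector is
$$(s'_+,u'_+)=\big(s'-DT\,u',\ DP\,u'\big)+O(\varepsilon_1+\varepsilon+\tau)\,|u'|.$$
By (3.1) and compactness, the first condition in (3.7) persists. Moreover, $g=|u'_+|/|u'|$ satisfies $g\ge9$ and $g^2\ge8(\|DP\|+2)$. Since $|s'_+|\le3\Theta|u'|$, the claim follows.

Next use the norm $\|(\sigma,v)\|_*=|\sigma|/\Theta+|v|$, and put $\kappa_j=\|x''\|_*/|u'|^2$. In this norm the derivative of one passage is at most $\|DP\|+2$. Its second spatial derivative, applied to $(x',x')$, is at most $3\Theta|u'|^2$. The terms involving $\partial_\theta$ are $O(2^L|u'|)$. The chain rule gives
$$\kappa_{j+1}\le\kappa_j/8+\Theta/27+O(2^L8^{-j}).$$
As $\kappa_0=O(2^L)$, we obtain $\kappa_L\le\Theta/2+O(L4^{-L})\le\Theta$. Thus $|u''|\le\Theta|u'|^2$ when $j=L$.

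Now cut $J$ into intervals from left to right. At the current left endpoint, let $k$ be the first step with $s\ge L\ell$. Keep $k$ fixed and increase $\theta$ until $u$ has traced length $r_0$. By (3.7) and continuity, $|s-L\ell|\le\Theta r_0+O(\tau)<1/2$ throughout, so the estimates above remain valid. The complete intervals have lengths bounded below, by smoothness. At most one interval is incomplete, and its length is $O(8^{-L})=o(|J|)$.

Lemma 3.3 applies on each complete interval. A point with $\pm S_y(u)\ge2$ leaves the sorter with $\pm y\ge1$, and Lemma 3.5 finishes the proof. ∎

**Lemma 3.7.** *For regular data, an orbit starting in $\Omega_0$ reaches $s\geq0$ in time $O(L)$ without leaving $\Omega$. It has $|u|=O(\varepsilon/\alpha)$ while $-4\le s\le1$. As long as $s\le1$, the norms of $DM^k$, $(DM^k)^{-1}$, and $D^2M^k$ are at most $\Gamma=2^{L/100}$.*

*Proof.* For $s\le1$, the $s$-component of $V$ lies in $[1/2,2]$. For $s\le-4$, a step replaces $u$ by $(1-\alpha\tau)u+O(\varepsilon\tau)$, and this phase lasts a time at least $(L-4)/2$. So $|u|=O(\varepsilon/\alpha)$ at its end, and for the bounded time that follows.

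For $s\le1$, both $DV$ and $D^2V$ are $O(\alpha)$. The elapsed time is at most $2L'+2$, which does not depend on $\alpha$. The three norms are therefore at most $e^{O(\alpha L)}$, which is at most $\Gamma$ for small $\alpha$. ∎

Choose $C$ in $\xi=\lceil CL^2/h^2\rceil$ so that the time $\xi\tau$ covers the times in Lemmas 3.6 and 3.7 and a further time $4L/\alpha$ for the contraction. For regular data, let
$$A_\pm=\{x\in\Omega_0:|M^\xi(x)-\mu_\pm|\le4^{-L}\}.$$

**Lemma 3.8.** *For regular data, each of $A_+$ and $A_-$ fills a fraction at least $1/2-3\eta$ of every cube of side $2^{-L}$ in $\Omega_0$.*

*Proof.* Let $x_0$ be the center of the cube and $k$ the first step at which its orbit has $s\ge0$. Put $v=DM^k(x_0)^{-1}(0,e)$, so that $|v|\le\Gamma$. For a chord $\theta\mapsto p+\theta v$ of the cube, let $x(\theta)=M^k(p+\theta v)$. Lemma 3.7 gives
$$|x|=O(\varepsilon/\alpha),\qquad|x'-(0,e)|\le\Gamma^22^{-L},\qquad|x''|\le\Gamma^3.$$
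Lemma 3.6, with fixed data, thus applies to every chord of length at least $\Gamma4^{-L}$. Shorter chords fill a fraction $O(\Gamma2^{-L})$ of the cube. Integrate over the chords. ∎

The sets $A_\pm$ depend on the data. To estimate how many data points they contain, we show that there are few essentially different maps $M$.

**Lemma 3.9.** *Consider data in $\{|x|\le Rh\}\subset\mathbb R^d$ with $R\ge2$. For $0<\gamma<1$, let $p=\lceil C_d(R^2+\log(1/\gamma))\rceil$. All such data sets fall into $\exp(O_d(p^{d+1}\log R))$ classes, within each of which the maps $M$ differ by at most $\gamma h$ on the ball, and the maps $M^\xi$ by at most $R^{2\xi}\gamma h$. Proposition 2.3 also holds.*

*Proof.* Take $h=1$. Then
$$M(x)=\frac{\int\zeta\, e^{\langle x,\zeta\rangle}d\pi(\zeta)}{\int e^{\langle x,\zeta\rangle}d\pi(\zeta)},$$
where the probability measure $\pi$ gives $x_i$ a weight proportional to $e^{-|x_i|^2/2}$. On the ball, the denominator is at least $e^{-R^2}$. Truncating the exponential at degree $p$ costs at most $e^{R^2-p}$.

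Suppose that the moments of two measures on the ball agree to within $e^{-p}$ up to degree $p+1$. Then their maps differ by at most $e^{O_d(R^2)-p}\le\gamma$. Both maps preserve the ball and are $R^2$-Lipschitz, which gives the bound on the iterates. Rounding the $O_d(p^d)$ moments defines the classes.

By Carathéodory's theorem, a probability measure on $O_d(p^d)$ of the data points matches these moments exactly. Multiplying its weights by $e^{|x_i|^2/2}$ and normalizing gives a weighted KDE. The choice $\gamma=\eta R^{-2\xi}$ proves the proposition. ∎

*Proof of Theorem 2.1.* Let $H$ be a union of regions of an $m$-prototype rule, and tile space by cubes of side $2^{-L}$. By convexity, the cubes that meet $\Omega_0$ and also meet $\partial\Omega_0$ or the boundary of a region have total volume $O(mL^22^{-L})=o(1)$. On each cube in $\Omega_0$, the density $\rho$ is constant up to a factor $1+o(1)$. Lemma 3.8 therefore gives, for every regular data set,
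$$\rho(H\cap A_\pm)\ge\rho(H)/2-6\eta.$$

Apply Lemma 3.9 with $R=L^4/h$ and $\gamma=2^{-L^3}$. From each class that contains a regular data set, fix one in advance. This gives $\exp(L^{O(1)})$ pairs $A_\pm$.

The assignment of $n$ points to regions is determined by the signs of at most $nm^2$ linear forms in $4m$ coefficients. Hence the sets $H$ and $H\cap A_\pm$ cut out at most
$$\mathcal S=\exp\big(O(m\log n)+L^{O(1)}\big)$$
subsets of any $n$ points. Let $\nu$ be the empirical measure of the data. By the Vapnik–Chervonenkis inequality [9, Theorem 12.5], $\nu$ and $\rho$ agree to within $\eta$ on all these sets, except with probability $8\mathcal Se^{-n\eta^2/32}$. This is $o(1)$ if $c$ is small. Thus, for every $H$ and every representative,
$$\nu(H\cap A_\pm)\ge\nu(H)/2-8\eta.\tag{3.8}$$

By Lemma 3.4 we may assume that the actual data are regular. Take $A_\pm$ from their representative. The two maps $M^\xi$ differ by $o(4^{-L})$, and so do the corresponding fixed points, by the contraction in Lemma 3.5. Under the actual map, points of $A_\pm$ are therefore within $2^{-L}$ of $\mu_\pm$ after $\xi$ steps, and they converge to it.

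Taking $H=\mathbb R^3$ in (3.8) proves (a). If $H$ is the set labeled $+$, the mislabeled fraction is at least $\nu(H\cap A_-)+\nu(H^c\cap A_+)\ge1/2-16\eta$.

Finally, group the regions into clusters $H_j$, and put $a_j=\nu(H_j\cap A_+)$ and $b_j=\nu(H_j\cap A_-)$. Apply (3.8) to the union of the $H_j$ with $a_j>b_j$, and to its complement. This gives $\sum_j|a_j-b_j|\le32\eta$. The ordered pairs on which the two clusterings disagree form a fraction at least
$$\Big(\sum_ja_j\Big)^2+\Big(\sum_jb_j\Big)^2-\sum_j(a_j-b_j)^2\ge\frac12-O(\eta).$$
This proves (b). ∎

## 4. Proof of Theorem 2.2

We move some unread points by an amount too small to detect, and show that this randomizes the label of the test point.

Unread points remain independent with law $\rho$. After reordering, we may therefore assume that $\lambda$ depends only on $x_1,\dots,x_{\lfloor n/2\rfloor}$ and independent randomness, and that the test point is $x_n$. Let $I$ consist of $\lfloor n/4\rfloor$ of the remaining indices. Fix $\beta\in C_c^\infty(-3,-2)$ with $\int\beta=1$, and put
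$$\Xi(s,u)=\big(0,\,-2\beta(s)\chi_0(u)y^2,\,0\big).$$
For $\theta\in J=[0,4^{-L}]$, replace $x_i$ by $x_i+\delta\theta\,\Xi(x_i)$ for each $i\in I$.

**Lemma 4.1.** *With probability at least $1-5\eta$, this family of data sets and some fixed iterate $x(\theta)$ of $x_n$ satisfy the hypotheses of Lemma 3.6.*

*Proof.* Assume that $x_n\in\Omega_0$ and that the conclusion of Lemma 3.4 holds. Since $f\ge2^{-o(L)}$, all derivatives of $V$ in $(x,\theta)$ up to order three are at most $2^{o(L)}$ on $\Omega$. So the data are regular for every $\theta\in J$, and the second bound in (3.5) holds.

At $\theta=0$, the mean of $\partial_\theta f$ is $-\delta(|I|/n)\,K_h*\operatorname{div}(\rho\,\Xi)$. We apply Hoeffding's inequality as in Lemma 3.4. With probability tending to $1$, uniformly on $\Omega\times J$,
$$\partial_\theta V=Y+O(n^{-1/3}),\qquad Y=-\frac14\nabla\frac{E\big[g(x+hZ)e^{\delta\Delta}\big]}{Ee^{\delta\Delta}},\qquad g=\operatorname{div}\Xi+\delta\,\Xi\cdot\nabla U.$$
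The bounds on $\Delta$ give
$$Y=\nabla(\beta(s)y)+O(h+\delta)\qquad\text{for }u\in\mathbb D_1.\tag{4.1}$$
This proves the first bound in (3.5) for $s\ge-1$. Since $g$ vanishes for $s\le-3$, the Cauchy–Schwarz inequality also gives, for $s\le-4$,
$$|Y|=O\big(\Pr(h|Z|\ge|s|-3)^{1/2}\big)=O(he^{-|s|}).$$

The derivative of the orbit in $\theta$ starts at $0$ and obeys
$$x'_+=(I+\tau DV)x'+\tau\,\partial_\theta V.$$
On the ramp, $DV=O(\alpha)$. When the orbit reaches $s=-4$, we therefore have
$$|x'|\le O(h)\int_4^\infty e^{O(\alpha t)-t}dt+O(L\Gamma n^{-1/3})=O(h).$$
By (4.1), this bound persists up to $s=-3$.

For $-3\le s\le0$ we have $V=(1,0,0)+O(\varepsilon)$, $DV=O(\varepsilon)$, and $u=O(\varepsilon/\alpha)$. Summing (4.1) over these steps gives $x'=(0,e)+O(h+\varepsilon/\alpha)$ at the first step with $s\ge0$. Differentiating the recursion once more gives $|x''|\le\Gamma^32^{o(L)}$. The orbit moves by only $o(1)$ as $\theta$ ranges over $J$, so the step chosen for $\theta=0$ satisfies (3.6) throughout $J$. ∎

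*Proof of Theorem 2.2.* The perturbation changes the law of each moved point by $O(\theta)$ in total variation. It therefore changes the law of the data by $O(n4^{-L})=o(1)$. Up to $o(1)$, the probability that $x_n$ converges to $\mu_{-\lambda(x_n)}$ is thus unchanged if we first apply the perturbation with $\theta$ uniform in $J$.

The prediction $\lambda(x_n)$ does not depend on $\theta$. By Lemmas 4.1 and 3.6, the probability is at least $(1-5\eta)(1/2-2\eta)-o(1)$. ∎

## 5. Proof of Theorem 2.4

Take $h=1$, let the cube be $[0,R]^d$, and rescale $f$ to $f(x)=n^{-1}\sum_ie^{-|x-x_i|^2/2}\le1$. In this section constants depend only on $d$. Let
$$\mathcal R=\{x\in[0,R]^d:f(x)\ge e^{-2dG}\}.$$
The idea is to cut each orbit into few blocks, each described by only $d$ parameters.

**Lemma 5.1.** *The map $M$ preserves $\mathcal R$, and $\xi$ steps of an orbit in $\mathcal R$ have total length $O(\sqrt{G\xi})$. On the complex ball of radius $c/\sqrt G$ about any $x\in\mathcal R$, the map $M$ is holomorphic, with $|M-x|=O(\sqrt G)$ and $\|D^2M\|=O(G^{3/2})$.*

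*Proof.* Let $\zeta$ equal $x_i-x$ with probability proportional to $e^{-|x_i-x|^2/2}$. Then
$$\frac{f(x+w)}{f(x)}=e^{-|w|^2/2}Ee^{\langle w,\zeta\rangle},\qquad M(x+w)=x+\frac{E\zeta e^{\langle w,\zeta\rangle}}{Ee^{\langle w,\zeta\rangle}}.$$
Jensen's inequality with $w=E\zeta$ shows that a step increases $\log f$ by at least $|M(x)-x|^2/2$. The squared step lengths therefore sum to $O(G)$, and the first two claims follow.

Next, $Ee^{|\zeta|^2/2}=1/f(x)\le e^{2dG}$, so $Ee^{|\zeta|^2/(4dG)}\le e$. For complex $|w|\le2c/\sqrt G$, the denominator above is then within $1/2$ of $1$, and the numerator is $O(\sqrt G)$. Cauchy's estimate gives the rest. ∎

Put $t=\lceil\xi^{1/4}/G\rceil$ and $r=c_1/(G^{3/2}t)$, with $c_1$ small. Cut an orbit $x,M(x),\dots,M^{\xi-1}(x)$ in $\mathcal R$ greedily into *blocks* of at most $t$ points, all within $r$ of the first point of the block. The number $N$ of blocks satisfies
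$$N\le\min\big\{\xi,\ 1+\xi/t+O(\sqrt{G\xi}/r)\big\}=O(G\xi^{3/4}).$$
Fix a grid whose cubes have diameter $r$. The *itinerary* of the orbit lists, for each block, its starting time and the grid cube containing its first point. There are $\exp(O(G^2\xi^{3/4}))$ itineraries. Two orbits with the same itinerary stay within $3r$ of each other.

**Lemma 5.2.** *Fix an itinerary that occurs, and one of its blocks. There is a family of orbit segments, holomorphic in $b\in\mathbb C^d$ for $|b|<12r$ and real for real $b$, all within $25r$ of one point of $\mathcal R$. For every orbit with this itinerary, the block is the member of the family given by some real $|b|\le6r$.*

*Proof.* Let $\bar x_0,\dots,\bar x_l$, with $l<t$, be this block in one reference orbit. Put $\Sigma=DM(\bar x_0)$. Let $\Pi^+$ be the orthogonal projection onto its eigenspaces with eigenvalue greater than $1$, and let $\Pi^-=I-\Pi^+$. By Lemma 5.1, for small $c_1$, the maps
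$$\phi_k(w)=M(\bar x_k+w)-M(\bar x_k)-\Sigma w$$
vanish at $0$ and are $1/(2t)$-Lipschitz for complex $|w|\le24r$.

The points $\bar x_k+w_k$ form an orbit with $\Pi^-w_0+\Pi^+w_l=b$ exactly when
$$w_k=\Sigma^k\Pi^-b+\Sigma^{k-l}\Pi^+b+\sum_{j<k}\Sigma^{k-1-j}\Pi^-\phi_j(w_j)-\sum_{k\le j<l}\Sigma^{k-1-j}\Pi^+\phi_j(w_j).$$
Every linear operator here has norm at most $1$, and the first two terms together have norm at most $|b|$. For $|b|\le12r$, the right side is thus a $1/2$-contraction of $\{\max_k|w_k|\le24r\}$ into itself. Its fixed point is holomorphic in $b$ and real for real $b$.

An orbit with the given itinerary has $|w_k|\le3r$, and hence $|b|\le6r$. By uniqueness, it is this fixed point. ∎

**Lemma 5.3.** *Let $F$ be a coordinate of $\pm M^\xi$, let $a\in\mathbb R$, and put $\eta'=\eta/(3\sqrt d)$. There is a compact set $S$ with*
$$\{F\le a\}\cap\mathcal R\ \subset\ S\ \subset\ \{F<a+\eta'\}$$
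*whose intersection with any affine subspace has at most $B=\exp(O(G^2\xi^{3/4}))$ connected components.*

*Proof.* Fix an itinerary with $N$ blocks. In block $j$, consider the first point and the image under $M$ of the last point, as functions of the parameter $b_j$. Let $P_j$ and $Q_j$ be their Taylor polynomials of degree $p$. By Cauchy's estimate on complex lines, their errors on $|b_j|\le6r$ are at most $\gamma=O(\sqrt G\,2^{-p})$.

Let $\tilde F$ be the coordinate of $\pm Q_N$ corresponding to $F$. Consider the set of real $(x,b_1,\dots,b_N)$ satisfying
$$|b_j|\le6r,\quad|x-P_1(b_1)|\le\gamma,\quad|Q_j(b_j)-P_{j+1}(b_{j+1})|\le2\gamma\ \ (j<N),\quad\tilde F(b_N)\le a+\gamma.$$
Let $S$ be the union, over all itineraries, of the projections of these sets to $x$. Lemma 5.2 gives the first inclusion.

Conversely, any solution gives true orbit segments that join with jumps of at most $4\gamma$, starting within $2\gamma$ of $x$. Since $M$ is $dR^2$-Lipschitz, $F(x)\le a+O(\xi(dR^2)^\xi\gamma)$. Choosing $p=\lceil C\xi G\rceil$ with $C$ large gives the second inclusion.

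Milnor [15] shows that a subset of $\mathbb R^k$ defined by weak polynomial inequalities, with degrees summing to $D$, has at most $\frac12(2+D)(1+D)^{k-1}$ components. Here $k\le d(N+1)$ and $D=O(Np)$, also when $x$ is restricted to an affine subspace. Each itinerary thus contributes $\exp(O(NG))$ components, and projection does not increase their number. ∎

*Proof of Theorem 2.4.* Divide $[0,R]^d$ into unit cubes. Those containing fewer than $\eta n/R^d$ data points hold at most $\eta n$ points in all. On the others $f\ge\eta R^{-d}e^{-d/2}$, so they lie in $\mathcal R$.

Call a closed cell in $\mathcal R$ *bad* if its image under $M^\xi$ has diameter greater than $\eta$. On a bad cell, some coordinate $F$ of $M^\xi$ takes a value at most $a$ and a value at least $a+2\eta'$, for one of the $O(R/\eta)$ numbers $a\in\eta'\mathbb Z\cap[0,R]$. Apply Lemma 5.3 to $(F,a)$ and to $(-F,-a-2\eta')$. This gives disjoint sets $S$ and $S'$, both of which meet the cell.

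We count the cells that meet both sets. Take a face of least dimension that meets $S$. If its dimension $j$ is positive, its relative interior contains a whole component of the intersection of $S$ with a $j$-dimensional grid plane. There are $O((Rq)^{d-j})$ such planes, so this accounts for $O(B(Rq)^{d-1})$ cells. The same holds for $S'$.

Every remaining cell has a vertex in $S$ and a vertex in $S'$. It therefore has an edge with exactly one endpoint in $S$, and each grid line contains at most $2B$ such edges.

Summing over $F$ and $a$, there are at most $q^{d-1}\exp(O(G^2\xi^{3/4}))$ bad cells. Each contains at most $Anq^{-d}$ data points, which gives the theorem. ∎

## 6. Conclusion

The guarantee for KDE paring does not extend uniformly to the labels produced by fast Gaussian mean shift. On the three-dimensional examples constructed here, mapping backwards permits a subsampling factor of at most $O(\log n)$, and a classifier built from half of the data is close to guessing on the rest. Weighted paring followed by iteration from every point does succeed on these examples.

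Three questions remain. The exponent of $\xi$ in the logarithm of the number of prototypes lies between $1/2$ and $3/4$, and its value is undetermined. Our construction needs three dimensions, so the planar case is not covered. Finally, our modes are shallow, and it would be useful to know whether the same lower bounds hold when they are separated by a deep valley.
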